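# SMALL PENALTIES MAKE SPURIOUS LOCAL MINIMA UNSTABLE IN ADMM FOR NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ADMM of Boyd *et al.* for nonnegative matrix factorization has the same fixed points, namely the KKT points, for every penalty $\rho$. Its convergence theory concerns large $\rho$. We ask which of these points can hold the iterates when $\rho$ is small. For nonnegative data, with or without missing entries, we prove that each KKT point with nonzero residual is unstable once $\rho$ is small enough. This covers spurious local minimizers and needs no nondegeneracy. Below a threshold depending only on the data and the rank, only exact factorizations can be asymptotically stable. Exact factorizations with full-rank factors and a local error bound attract nearby iterates linearly for every $\rho>0$. Finally, for arbitrary $N\times Q$ data, $\rho\le1$, and arbitrarily small random perturbations of the iterates, a nondegenerate limit almost surely fits the data on the support of each rank-one term to relative accuracy $O(\rho\log NQ)$. We do not claim global convergence.

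***Index Terms***— Nonnegative Matrix Factorization, ADMM, Spurious Local Minima, Stability Analysis.

## 1. INTRODUCTION

Let $M\in\mathbb R^{N\times Q}$, and let $\mathcal P$ be the projection onto a set $\Omega$ of observed entries. Nonnegative matrix factorization/completion is the problem

$$\min\ f(X,Y)=\tfrac12\|\mathcal P(XY-M)\|^2,\quad\text{s.t. } X\in\mathbb R_+^{N\times K},\ Y\in\mathbb R_+^{K\times Q}.\tag{1.1}$$

When every entry is observed, this is nonnegative matrix factorization (NMF). With the residual $R=\mathcal P(M-XY)$, the KKT conditions of a feasible pair are

$$RY^T\le0,\qquad X^TR\le0,\qquad\langle R,XY\rangle=0.\tag{1.2}$$

We call a feasible pair *exact* if $R=0$. NMF is NP-hard [3], and it can have spurious local minimizers even when an exact pair exists [4].

Boyd *et al.* [2] proposed an alternating direction method of multipliers (ADMM) based on the constraint $Z=XY$. Hajinezhad, Chang, Wang, Shi and Hong [1] extended it to missing data and studied its convergence to KKT points, assuming $\rho>1$ for NMF and $\rho>4$ for completion.¹ Related bilinear and multiaffine splittings are analyzed in [5, 6, 7], again for sufficiently large penalties. These results come from descent of the augmented Lagrangian, which cannot tell a poor local minimizer from a good one. Second-order guarantees for primal-dual methods [8] cannot do so either.

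Both primal subproblems in [1] are convex, so changing $\rho$ neither creates nor removes a fixed point. This suggests a question: *can the penalty nevertheless select among the KKT points by the quality of their fit?*

We show that it can. For nonnegative data and small $\rho$, an arbitrarily small change in one entry of an inexact KKT point throws the product a distance of order $1/\rho$. Exact pairs of full rank that satisfy an error bound keep attracting (Theorem 3.1). At nondegenerate points the selection is quantitative: $\rho$ acts as a tolerance on the residual of the limit (Theorem 3.2).

The closest precedents are in phase retrieval, and the idea that a splitting parameter can screen solutions is due to them. Fannjiang and Zhang [9] consider a Douglas–Rachford method for a range of its parameter. They show that a fixed point with no vanishing component and a Jacobian of norm at most one must be a solution. Chen [10] shows that a relaxation parameter screens out undesired local saddles. For matrix products, Elser [11] designs projection methods whose fixed points yield exact solutions by construction. In our setting all the spurious fixed points remain, and we must show that runs leave them, including where the iteration is nonsmooth or multivalued. We know of no earlier result of this kind for (1.1).

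¹ The remainder in [1, (3.13)] omits a cross term. With that term restored, the argument gives descent for NMF when $\rho\ge2$. None of our theorems uses that lemma.

## 2. THE ALGORITHM

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm and $\|\cdot\|_2$ is the operator norm. We write $XY=\sum_kx_ky_k^T$. For nonnegative factors,

$$\sum_k\|x_k\|^2\|y_k\|^2\le\|XY\|^2.\tag{2.3}$$

Put $\theta=1+\rho$, $\mathcal P^\perp=I-\mathcal P$ and $\mu=\Lambda/\rho$, where $\Lambda$ is the multiplier. Eliminating $Z$ from the $(X,Z)$-step of [1, Algorithm 2] gives the form below. For full $\Omega$ it is [1, Algorithm 1].

> **Algorithm 1. ADMM for Problem (1.1)**
>
> **Initialize:** $X^0\ge0,\ Z^0,\ \mu^0$.
>
> **Repeat:** set $W^{r+1}=\mathcal PM+\mathcal P^\perp Z^r$ and
> $$Y^{r+1}\in\arg\min_{Y\ge0}\|Z^r+\mu^r-X^rY\|,\tag{2.4a}$$
> $$X^{r+1}\in\arg\min_{X\ge0}\|W^{r+1}+\mu^r-XY^{r+1}\|,\tag{2.4b}$$
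> $$\mu^{r+1}=(W^{r+1}+\mu^r-X^{r+1}Y^{r+1})/\theta,\qquad Z^{r+1}=W^{r+1}-\rho\mu^{r+1}.\tag{2.4c}$$

A *run* is a sequence produced by any choice of minimizers. By (2.4c),

$$\mu^{r+1}-\mu^r=Z^{r+1}-X^{r+1}Y^{r+1}.\tag{2.5}$$

Also $\mathcal PZ^r=\mathcal P(M-\rho\mu^r)$ for $r\ge1$, and we initialize so that this holds at $r=0$. The *state* is then $s=(X,H,\mu)$, where $H=\mathcal P^\perp Z$.

The constant runs correspond to the KKT points. A KKT point $(X_*,Y_*)$ with product $P_*$ and residual $R$ has the state $s_*=(X_*,\mathcal P^\perp P_*,R/\rho)$. Put $h=H-\mathcal P^\perp P_*$ and $m=\mu-R/\rho$. The matrices fitted in (2.4a) and (2.4b) are, respectively,

$$P_*+\tfrac1\rho R+(h+m-\rho\mathcal Pm),\qquad P_*+\tfrac\theta\rho R+(h+m),\tag{2.6}$$

and (2.4c) becomes

$$m^+=\big(h+m-(X^+Y^+-P_*)\big)/\theta,\qquad h^+=h-\rho\mathcal P^\perp m^+.\tag{2.7}$$

A KKT point is *stable* if, for each $\epsilon>0$, all runs started sufficiently near $s_*$ satisfy $\|X^rY^r-P_*\|\le\epsilon$ for all $r\ge1$. It is *asymptotically stable* if, in addition, $X^rY^r\to P_*$ on all runs started sufficiently near $s_*$. The algorithm commutes with the *rescalings* $(X,Y)\mapsto(XD,D^{-1}Y)$, where $D$ is positive diagonal.

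## 3. STABILITY ANALYSIS

The analysis has four steps.

1. Bound the form $x^TRy$ on the nonnegative orthants by its two ascent directions.
2. Use this bound to expel runs from any inexact KKT point.
3. Show that exact pairs attract for every penalty, under an error bound.
4. Bound the residual at a nondegenerate point whose linearization has no expanding mode.

For the first step we use Hoffman's theorem [12]. For each matrix $A$ there is a constant $C_A$, independent of $b$, such that $\operatorname{dist}(w,\{v:Av\le b\})\le C_A\|(Aw-b)_+\|$ whenever that set is nonempty.

**Lemma 3.1** *For every matrix $R$ there is $C_R>0$ such that*

$$x^TRy\le C_R\,\|(R^Tx)_+\|\,\|(Ry)_+\|\qquad\text{for all }x,y\ge0.$$

**Proof.** The polyhedron $\{\bar x:0\le\bar x\le x,\ R^T\bar x\le0\}$ contains $0$, and its constraint matrix does not depend on $x$. It therefore contains a point $\bar x$ with $\|x-\bar x\|\le C\|(R^Tx)_+\|$, where $C$ depends only on $R$. Similarly there is $0\le\bar y\le y$ with $R\bar y\le0$ and $\|y-\bar y\|\le C\|(Ry)_+\|$. The sign conditions give

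$$x^TRy\le(x-\bar x)^TRy\le(x-\bar x)^TR(y-\bar y),$$

and the claim follows. **Q.E.D.**

The second step uses no linearization. It allows rank-deficient factors, nonunique minimizers and failure of strict complementarity.

**Lemma 3.2** *Suppose $\mathcal PM\ge0$, and let $(X_*,Y_*)$ be an inexact KKT point. There are indices $i,k$ and constants $c,\rho_0>0$ with the following property. For $\rho\le\rho_0$ and all sufficiently small $\delta>0$, every run started from $s_*$, with $(X_*)_{ik}$ increased by $\delta$, reaches*

$$\|X^rY^r-P_*\|\ge c/\rho$$

*within $O(\log(1/\delta))$ iterations. For given $M,\Omega,K$, the constants $c$ and $\rho_0$ depend only on $P_*$.*

**Proof.** *Choice of the entry.* We claim that there are $i,j,k$ with

$$R_{ij}>0,\qquad(RY_*^T)_{ik}=0,\qquad(X_*^TR)_{kj}=0.\tag{3.8}$$

If $R_{ij}>0$ and $(P_*)_{ij}>0$ for some $i,j$, choose $k$ with $(X_*)_{ik}(Y_*)_{kj}>0$ and use complementarity. Otherwise $\langle R,P_*\rangle=0$ forces $R=0$ on the support of $P_*$. Off that support $R=\mathcal PM$, so $R\ge0$. Then (1.2) gives $RY_*^T=0$ and $X_*^TR=0$, and any positive entry of $R$ will do.

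*Half-step inequalities.* Assume $\rho\le1$. Set $Y^0=Y_*$, $P_{2r}=X^rY^r$ and $P_{2r+1}=X^rY^{r+1}$. Define

$$p_t=P_t-P_*,\qquad d_t=\|p_t\|,\qquad\tau_t=\langle R,p_t\rangle=\langle R,P_t\rangle.$$

By (2.6), $P_t$ is the projection of $P_*+\kappa_tR+g_t$ onto a closed convex cone containing $P_{t-1}$. Here $\kappa_t=1/\rho$ for odd $t$ and $\kappa_t=\theta/\rho$ for even $t$. Both $\|g_{2r+1}\|$ and $\|g_{2r+2}\|$ are at most $w_r:=\|h^r\|+\|m^r\|$. By (2.7),

$$w_0=0,\qquad w_{r+1}\le3w_r+2d_{2r+2}.\tag{3.9}$$

Put $e_t=p_t-g_t$. The projection inequality, tested at $P_{t-1}$, reads

$$\kappa_t(\tau_t-\tau_{t-1})\ge\langle e_t,\,p_t-p_{t-1}\rangle.\tag{3.10}$$

For odd $t$, optimality in (2.4a) gives $(\kappa_tR-e_t)^Tx\le0$ for each column $x$ of the factor held fixed. For even $t$, optimality in (2.4b) gives the analogous inequality for each row $y^T$ of the fixed factor. Hence

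$$\|(R^Tx)_+\|\le\rho\|e_t\|\|x\|\quad(t\text{ odd}),\qquad\|(Ry)_+\|\le\rho\|e_t\|\|y\|\quad(t\text{ even}).\tag{3.11}$$

For $t\ge1$, one factor of $P_t$ is held fixed in half-step $t$, and the other is held fixed in half-step $t+1$. Apply Lemma 3.1 to each rank-one term of $P_t$ and use (2.3). This gives

$$\tau_t\le C_R\sqrt K\,\rho^2(\|P_*\|+d_t)\,\|e_t\|\,\|e_{t+1}\|.\tag{3.12}$$

*The first half-step.* Let $a$ be the smallest positive entry of $R$, and let $x_k,y_k$ belong to $(X_*,Y_*)$. By (3.8), $\tau_0=0$. Also $d_0=\delta\|y_k\|$ and $g_1=0$. The perturbed column $x$ has $(R^Tx)_j\ge\delta a$, so (3.11) gives

$$d_1\ge\frac{\delta a}{\rho(\|x_k\|+\delta)}>0.$$

Put $c_1=1/(150C_R\sqrt K)$. Choose $\rho_0\le1$ with $\rho_0\|P_*\|\le c_1$ and $12\rho_0(\|P_*\|+a)\le a$. Then $d_1\ge12d_0$ whenever $\delta\|y_k\|\le a$.

*Induction.* Suppose that $d_l\ge12d_{l-1}$ for $1\le l\le t$ and that $\tau_{t-1}\ge0$. By (3.9), $w_r\le3d_{2r}$ whenever $2r\le t$. Consequently

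$$\|g_t\|\le3d_{t-1}\le d_t/4,\qquad\|g_{t+1}\|\le3d_t.$$

The right side of (3.10) is then at least $(1-\frac1{12}-\frac14-\frac1{48})d_t^2\ge\frac12d_t^2$. Therefore

$$\kappa_t\tau_t\ge d_t^2/2,\qquad\tau_t\ge\rho d_t^2/4.\tag{3.13}$$

If $d_t\le c_1/\rho$, then (3.12), (3.13) and $\|e_t\|\le\frac54d_t$ give

$$\|e_{t+1}\|\ge\frac{d_t}{5C_R\sqrt K\,\rho(\|P_*\|+d_t)}\ge15d_t.$$

Thus $d_{t+1}\ge12d_t$, and the induction continues.

*Exit.* After $O(\log(1/\delta))$ half-steps we reach a first $t\ge1$ with $d_t>c_1/\rho$, and (3.13) holds there. If $t$ is even, we are done. If $t$ is odd, then $\|g_{t+1}\|\le3d_{t-1}\le d_t/4$. For every $p$ we have

$$\langle p-g_{t+1},p-p_t\rangle\ge-\tfrac14\|p_t-g_{t+1}\|^2\ge-\tfrac{25}{64}d_t^2.$$

Since $\kappa_{t+1}\ge\kappa_t$, (3.10) and (3.13) give $\kappa_{t+1}\tau_{t+1}\ge d_t^2/10$. Hence $\|R\|d_{t+1}\ge\tau_{t+1}\ge c_1^2/(20\rho)$. Take $c=\min\{c_1,\ c_1^2/(20\|R\|)\}$. **Q.E.D.**

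For the third step, let $\mathcal S$ be the set of exact pairs. We say that $(X_*,Y_*)\in\mathcal S$ satisfies the *error bound* if

$$\operatorname{dist}((X,Y),\mathcal S)\le C\|\mathcal P(XY-M)\|\quad\text{for all feasible }(X,Y)\text{ near }(X_*,Y_*).\tag{3.14}$$

One sufficient condition is *rigidity*, in the spirit of [13]: every solution of $\mathcal P(xY_*+X_*y)=0$ that is nonnegative on the zeros of $(X_*,Y_*)$ is tangent to the rescalings. Under rigidity, (3.14) holds even with the distance taken to the rescalings of $(X_*,Y_*)$. Otherwise, normalized differences from the nearest rescalings would accumulate at a nonzero solution orthogonal to the rescalings.

**Lemma 3.3** *Let $(X_*,Y_*)$ be exact, with both factors of rank $K$, and assume (3.14). For every $\rho>0$ this point is stable, and runs started near $s_*$ converge linearly to an exact pair.*

**Proof.** We adapt the Lyapunov argument for convex ADMM [2, Appendix A]. Let $(\bar X,\bar Y)\in\mathcal S$ be near $(X_*,Y_*)$, with product $\bar P$ and state $\bar s$. Put $d=\|s-\bar s\|$. Nearby, both subproblems are strongly convex, and their solutions are Lipschitz in their data. Thus $Y^+-\bar Y$ and $s^+-\bar s$ are $O(d)$, uniformly in the reference pair. Define

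$$v=(X-\bar X)\bar Y,\quad u^+=\bar X(Y^+-\bar Y),\quad h=H-\mathcal P^\perp\bar P,\quad b=h-\rho\mathcal P\mu-v,$$

$$\Phi=\|\mu\|^2+\|b\|^2+\|h\|^2/\rho.$$

Note that $b+v=Z-\bar P$. Since $\bar Y$ has rank $K$, $\Phi$ is comparable to $d^2$.

Test the optimality conditions of (2.4a) and (2.4b) at $\bar Y$ and $\bar X$. We obtain

$$\langle b+\mu-u^+,u^+\rangle\ge-O(d^3),\qquad\langle\mu^+,v^+\rangle\ge-O(d^3).$$

By (2.5), $u^+=b^++\mu-\mu^++O(d^2)$. Add the two inequalities, and use $b^++v^+=h^+-\rho\mathcal P\mu^+$ and $\rho\mathcal P^\perp\mu^+=h-h^+$. This gives

$$\tfrac1\rho\langle h-h^+,h^+\rangle-\rho\|\mathcal P\mu^+\|^2+\langle\mu-\mu^+,\mu^+\rangle+\langle b-b^+,b^+\rangle+\langle b-b^+,\mu-\mu^+\rangle\ge-O(d^3).$$

Completing squares and discarding $\|(b-b^+)-(\mu-\mu^+)\|^2$ yields

$$\Phi^+\le\Phi-\rho\|\mu^+\|^2+O(d^3).\tag{3.15}$$

Let $\psi(s)$ be the minimum of $\Phi$ over exact reference pairs in a small closed neighborhood of $(X_*,Y_*)$. For $s$ near $s_*$, a minimizing pair is near $(X_*,Y_*)$, because $\bar X$ and $\bar P$ determine $\bar Y$. By (2.5),

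$$\mathcal P(X^{++}Y^{++}-M)=\mathcal P(\mu^+-\theta\mu^{++}),\qquad\mathcal P^\perp X^{++}Y^{++}-H^{++}=\mathcal P^\perp(\mu^+-\mu^{++}).$$

The error bound therefore gives $\psi(s^{++})\le C'(\|\mu^+\|^2+\|\mu^{++}\|^2)$. Applying (3.15) twice, we find

$$(1+\rho/C')\,\psi(s^{++})\le\psi(s)+O(\psi(s)^{3/2}).$$

So $\psi$ contracts geometrically near $s_*$. Each step has length $O(\sqrt\psi)$. A run started close enough therefore has total length $O(\|s^0-s_*\|)$, stays in the neighborhood, and converges linearly to an exact pair. **Q.E.D.**

At a rigid pair this argument tolerates noise. Replacing $M$ by $M+E$ adds $O(\|E\|)$ to the contraction for $\sqrt\psi$. The nearby exact pairs are rescalings, so we can rescale the reference back to $(X_*,Y_*)$ after every two steps. For fixed $\rho$ and small $E$, nearby runs thus satisfy $\limsup_r\|X^rY^r-P_*\|=O(\|E\|)$.

For the fourth step, let $\mathcal X$ and $\mathcal Y$ be the spaces of matrices supported on the supports of $X_*$ and $Y_*$. We call a KKT point *regular* if both of the following hold:

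- $RY_*^T<0$ on the zeros of $X_*$, and $X_*^TR<0$ on the zeros of $Y_*$.
- The maps $Vx=xY_*$ on $\mathcal X$ and $Uy=X_*y$ on $\mathcal Y$ are injective.

Factors of rank $K$ satisfy the second condition. At a regular point no $x_k$ or $y_k$ vanishes. Near such a point, the least-squares solutions on these supports satisfy the optimality conditions of (2.4a) and (2.4b) strictly, and they are the unique minimizers. One iteration is then a smooth map $F$ of the state.

Let $I_k,J_k$ be the supports of $x_k,y_k$, and put $\Gamma=26+6\log_2(NQ)$.

**Lemma 3.4** *Let $M$ be any real matrix and let $0<\rho\le1$. If $DF(s_*)$ has spectral radius at most one at a regular KKT point, then*

$$\|R[I_k,J_k]\|_2\le\Gamma\rho\,\|x_k\|\|y_k\|\qquad\text{for every }k.\tag{3.16}$$

**Proof.** Give $\mathcal X$ and $\mathcal Y$ the inner products that make $V$ and $U$ isometries. Define $T:\mathcal Y\to\mathcal X$ by $\langle x,Ty\rangle=\langle R,xy\rangle$. Testing with $x$ supported in column $k$ and $y$ supported in row $k$ shows that

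$$\|T\|_2\ge\frac{\|R[I_k,J_k]\|_2}{\|x_k\|\|y_k\|}.$$

It thus suffices to prove $\|T\|_2\le\Gamma\rho$.

The range of $DF(s_*)$ has its first component in $\mathcal X$, so we may restrict to $x\in\mathcal X$. Differentiating the normal equations, with the targets (2.6), factors the Jacobian as $A_3A_2A_1$, where

$$\begin{aligned}
A_1(x,h,m)&=\big(T^*x/\rho+U^*(h+m-\rho\mathcal Pm-Vx),\ h,\ m\big),\\
A_2(y,h,m)&=\big(\theta Ty/\rho+V^*n,\ h,\ n\big),&&n=h+m-Uy,\\
A_3(x,h,n)&=\big(x,\ h-\rho\mathcal P^\perp m',\ m'\big),&&m'=(n-Vx)/\theta.
\end{aligned}\tag{3.17}$$

Extend $T$ by zero on the last two components. Write $A_1A_3=T^*/\rho+E_1$ and $A_2=\theta T/\rho+E_2$.

The first component of $E_1(x,h,n)$ is $U^*(h+(1-\rho)m'-Vx)$. On a unit vector, the three components of $E_1$ have squared norms at most $6$, $3/2$ and $2$. Those of $E_2$ have squared norms at most $3$, $1$ and $3$. Hence $\|E_1\|_2\le3.1$ and $\|E_2\|_2\le2.7$. Consider

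$$A=\begin{pmatrix}0&A_2/\theta\\A_1A_3&0\end{pmatrix}.$$

Its order is $\nu\le6NQ$. The nonzero eigenvalues of $A^2$ are those of $DF(s_*)/\theta$, so $A$ has spectral radius at most one. Moreover,

$$\|A\|_2\ge\|T\|_2/\rho-3.1,\qquad\|A-A^*\|_2\le6.$$

We now use Kahan's argument for nearly Hermitian matrices [14]. In a Schur basis, $A$ is a diagonal matrix of norm at most one plus the strictly upper triangular part of $A-A^*$. Dyadic subdivision writes this triangular part as a sum of $\lceil\log_2\nu\rceil$ matrices. Each consists of blocks of $A-A^*$ lying in disjoint rows and disjoint columns, so each has norm at most $\|A-A^*\|_2$. Therefore

$$\|T\|_2/\rho\le4.1+6\lceil\log_2(6NQ)\rceil\le\Gamma.$$

**Q.E.D.**

We can now answer the question of Section 1. We use two standard facts [15]: a semialgebraic set has finitely many connected components, and a polynomial has finitely many critical values.

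**Theorem 3.1** *Suppose $\mathcal PM\ge0$.*

1. *Each inexact KKT point is unstable for all $\rho$ below a positive threshold that depends on the point only through its product.*
2. *There is $\bar\rho=\bar\rho(M,\Omega,K)>0$ such that, for $\rho\le\bar\rho$, every asymptotically stable KKT point is exact. For these $\rho$, every connected component of the set of inexact KKT points also contains an unstable point.*
3. *For every $\rho>0$, an exact pair with factors of rank $K$ that satisfies (3.14) is stable, and nearby runs converge linearly to exact pairs. If $\Omega$ is full, such a pair is asymptotically stable.*

**Proof.** Parts 1 and 3 follow from Lemmas 3.2 and 3.3.

For part 2, let $\mathcal K$ be the KKT set. Let $\mathcal K_0$ consist of the points near which $XY$ is constant on $\mathcal K$. Every KKT point gives a constant run, so an asymptotically stable point must belong to $\mathcal K_0$.

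The set $\mathcal K_0$ is semialgebraic and does not depend on $\rho$. The product is constant on each of its components, so it yields finitely many products. Keep the inexact ones, and add one product from each component of the set of inexact KKT points. Let $\bar\rho$ be the least of the corresponding thresholds in Lemma 3.2. **Q.E.D.**

For the quantitative result, a *perturbed run* is a sequence $s^{r+1}=F(s^r)+\xi^r$, where $F$ uses any measurable choice of minimizers. The $\xi^r$ are independent and have densities on the state space. They may be arbitrarily small and may decay arbitrarily fast.

**Theorem 3.2** *Let $M$ be any real matrix and let $0<\rho\le1$. From any initial state, the following hold almost surely.*

1. *If a perturbed run converges to the state of a regular KKT point, that point satisfies (3.16).*
2. *Suppose also that $\Omega$ is full, that $M\ge0$, and that the bipartite graph of the positive entries of $M$ is connected. If $\rho$ is below a positive threshold depending only on $M$ and $K$, every such limit satisfies $X_*Y_*=M$.*

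**Proof.** Part 1 is an invariant-cone argument of the kind used to prove nonconvergence to unstable points; see [16]. Suppose a regular point violates (3.16). By Lemma 3.4, $J=DF(s_*)$ has an eigenvalue outside the unit disc.

Split the state space as $E_u\oplus E_c$, according to eigenvalues of modulus $>1$ and $\le1$. Choose norms in which $J$ expands $E_u$ by at least $\gamma_2$ and $E_c$ by at most $\gamma_1$, where $1<\gamma_1<\gamma_2$. Take a small closed ball $\mathcal B$ about $s_*$, and let $\Delta$ be the difference of two points of $\mathcal B$. If $\|\Delta_u\|\ge\|\Delta_c\|$, the difference of their images satisfies the same inequality, and its $E_u$-component is larger by a fixed factor greater than one.

Fix $r_0$ and all perturbations except $\xi^{r_0}$. The later perturbations cancel in the difference of two runs. Two distinct values of $\xi^{r_0}$ that differ by a vector of $E_u$ therefore cannot both keep the run in $\mathcal B$ for all $r>r_0$. By Fubini's theorem, staying in $\mathcal B$ for all $r>r_0$ has probability zero. Countably many interiors of such balls cover the states of all regular points that violate (3.16). A union over these balls and over $r_0$ proves part 1.

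For part 2, note that KKT points are critical points of $f$ restricted to coordinate subspaces. Hence $f$ takes finitely many values on them. They also satisfy $2f=\|M\|^2-\|XY\|^2$. By (2.3), the set

$$\mathcal C=\{\text{KKT points with }\|x_k\|=\|y_k\|\text{ for all }k,\ \ 0<2f<\|M\|^2\}$$

is therefore compact. It contains a rescaling of every regular inexact point.

We claim that each point of $\mathcal C$ has an entry with $(XY)_{ij}>0$ and $R_{ij}>0$. Otherwise $R\ge0$, as in the proof of (3.8). By (1.2), $R_{ij}>0$ then forces row $i$ of $X$ and column $j$ of $Y$ to vanish. For each positive entry $M_{ij}$, this row and this column are thus either both zero or both nonzero. Since $R\ne0$, connectedness gives $XY=0$, a contradiction.

By compactness, $\max_{i,j}\min\{(XY)_{ij},R_{ij}\}\ge\delta_0>0$ on $\mathcal C$. An entry attaining this maximum lies in some $I_k\times J_k$, and $\|x_k\|\|y_k\|\le\|M\|$. So (3.16) fails at every regular inexact point when $\Gamma\rho\|M\|<\delta_0$. **Q.E.D.**

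These theorems identify the points that can hold a run. They do not assert that a run with small $\rho$ converges, and it may cycle or wander. An inexact global minimizer also becomes unstable as $\rho\to0$. For noisy data, (3.16) is thus a necessary condition on the penalty for keeping a given regular solution.

## 4. NUMERICAL EXAMPLES

Both examples have full $\Omega$ and are verified by hand.

### 4.1. A local minimizer that traps large penalties and repels small ones

Let $B$ be the $4\times6$ matrix whose columns are all the zero-one vectors with exactly two ones. Take $K=6$ and

$$M_\epsilon=\begin{pmatrix}B&0\\0&I_2\end{pmatrix}+\epsilon\mathbf 1\mathbf 1^T.$$

For small $\epsilon>0$ this matrix is positive and has rank six. The exact pair $(I_6,M_\epsilon)$ satisfies (3.14), as one sees by comparing $(X,Y)$ with $(X,X^{-1}M_\epsilon)$. It is therefore asymptotically stable for every $\rho>0$.

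Now take $\epsilon=0$, $X_0=\binom B0$ and $Y_0=(I_6\ \ 0)$. Split $X=\binom{X_1}{X_2}$, $Y=(Y_1\ \ Y_2)$, $x_k=(a_k,a_k')$ and $y_k=(b_k,b_k')$ accordingly. By (2.3),

$$2f\ge2+\|X_1Y_1-B\|^2+\sum_k\big(\|a_k\|^2\|b_k'\|^2+\|a_k'\|^2\|b_k\|^2-2\|a_k'\|\|b_k'\|\big).$$

Near $(X_0,Y_0)$ we have $\|a_k\|\|b_k\|>1$. Thus $f\ge1$ there, with equality only if $X_2=0$, $Y_2=0$ and $X_1Y_1=B$. For $k\ne l$, the vector $a_k$ is positive in a row where column $l$ of $B$ vanishes. Equality therefore also forces $Y_1$ to be diagonal.

So $(X_0,Y_0)$ is a strict local minimizer on the slice $\operatorname{diag}Y_1=\mathbf 1$. By continuity, for small $\epsilon>0$ the problem with data $M_\epsilon$ has a local minimizer nearby, with $f$ close to $1$. By Theorem 3.1, this minimizer is unstable for all small $\rho$.

In contrast, fix $\rho\ge2$. The $(X,Z)$-step lowers the augmented Lagrangian $L$ by at least $\frac12\|Z^+-Z\|^2$, and the dual step raises it by $\frac1\rho\|Z^+-Z\|^2$. Hence $L$ is nonincreasing. By [1, (3.16)],

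$$L=f+\tfrac{\rho-1}2\|Z-XY\|^2.$$

At $(X_0,Y_0)$ with $\epsilon=0$, both subproblems have unique solutions. Their solution sets are locally bounded by (2.3), so they are upper semicontinuous there.

Take a small compact neighborhood $\mathcal N$ of $(X_0,Y_0)$ in the slice. For small $\eta$, and then small $\epsilon$, a point of $\mathcal N$ with $L\le1+\eta$ is so close to this fixed point that its successor lies in $\mathcal N$ after rescaling. A run started there remains there forever, with $f$ close to $1$.

### 4.2. The linear dependence on the penalty is sharp

Let $u=(1,1)^T/\sqrt2$, $v=(1,-1)^T/\sqrt2$, $K=1$ and $M=uu^T+\sigma vv^T$, with $0<\sigma<1$. The minimizer $(u,u^T)$ is regular. It has $\|R\|_2=\sigma$ and $\|x_1\|\|y_1\|=1$.

In the basis $u,v$, the linearization (3.17) has the eigenvalues $0$ and $1/\theta$, and the eigenvalue $1$ along the rescalings. The remaining block is

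$$y=\tfrac\sigma\rho x+(1-\rho)m_1,\quad x^+=\tfrac{\theta\sigma}\rho y+m_2,\quad\theta m_1^+=m_1-y,\quad\theta m_2^+=m_2-x^+.$$

Its characteristic equation is

$$\rho^2z^2(\theta z-\rho)=\sigma^2(\theta z-1)^2.$$

For $\rho\le1$ and $|z|=1$, the left side has modulus at least $\rho^2$, and the right side has modulus at most $9\sigma^2$. If $\sigma<\rho/3$, Rouché's theorem places all three roots inside the unit disc, so the curve of rescalings is locally attracting. Hence (3.16) fails for any constant $\Gamma<1/3$. We do not know whether the logarithm in $\Gamma$ is necessary.
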